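# MIMO Z-Interference Channels with an Uncertain Cross Link: When Very Strong Interference Is Necessary

Claude

*Autonomous unpublished manuscript*

*Abstract*—Multiple-input multiple-output Gaussian Z-interference channels are considered in which the cross matrix is fixed and known to its receiver, while the transmitters know only a compact set containing it. The interfered user is required to keep its single-user capacity. If the set is a ball of any positive radius, fully decoding the interference is shown to be optimal. The very strong interference condition of Shang, Chen, Kramer and Poor, imposed on the whole ball, is then necessary as well as sufficient for a rectangular capacity region. For a nonsingular covariance constraint and a desired signal that fills the receive space, the sets on which full decoding can be beaten are characterized exactly. Quantitative bounds are given for small rate losses and, for a two-antenna interferer and a scalar interfered link, for finite sets.

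## I. INTRODUCTION

Interference need not reduce capacity. This was shown in [2] for scalar Gaussian interference channels (ICs) with very strong interference, and extended to multiple-input multiple-output (MIMO) channels in [1] and [3]. Further conditions for the optimality of decoding all interference were given in [4]. The very strong interference condition of [1] is only sufficient, since a transmitter may steer part of its signal into a null of the cross link. With three or more users, lattice alignment also lowers the threshold [5]. Both improvements use the exact cross gains.

On the converse side, [6] found the largest rate of a scalar interferer when the other user is at capacity; see also [7] and [8]. For uncertain channels, [9] determined the capacity region of the scalar compound IC to within one bit. Degrees of freedom were found for generic finite uncertainty sets in [10] and [11], and were shown to collapse under finite-precision channel knowledge in [12]. These results for uncertain channels hold up to a gap or in the high-power limit. Moreover, [12] assumes a bounded joint density of the coefficients over the block, which excludes a matrix that stays fixed.

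We study the MIMO Z-interference channel (ZIC)

$$y_1=H_1x_1+Fx_2+z_1,\qquad y_2=H_2x_2+z_2, \tag{1}$$

where $z_i\sim\mathcal{CN}(0,I)$, transmitter 2 has $t$ antennas and receiver 1 has $r$ antennas. As in [1], each input obeys an expected block covariance, block power, per-symbol power or per-antenna block power constraint. The permitted time-averaged second-moment matrices of user $i$ form a compact convex set $\mathcal P_i$. Under a covariance constraint, $\mathcal P_i=\{S:0\preceq S\preceq\bar S_i\}$.

We depart from [1] in one respect. The matrix $F$ is constant and known to receiver 1, but the transmitters know only that it belongs to a nonempty compact set $\mathcal F$. One sequence of codes must have average error probability tending to zero uniformly on $\mathcal F$. The capacity region $\mathcal C$ is the closure of the set of rates so achieved.

Logarithms are natural. Let $C_i=\max_{S\in\mathcal P_i}\log|I+H_iSH_i^\dagger|$, let $S_i^*$ be a maximizer, and assume $C_1>0$. By strict concavity, $Q=H_1S_1^*H_1^\dagger$ does not depend on the maximizer. Define

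$$g(S)=\log|I+H_2SH_2^\dagger|,\qquad \varphi_F(S)=\log|I+Q+FSF^\dagger|-\log|I+Q|.$$

The very strong interference condition of [1, Theorem 1] is

$$\varphi_F(S_2^*)\ge C_2. \tag{2}$$

We compare the *corner rate* with the *full-decoding rate*:

$$R^{\rm c}=\max\{R_2:(C_1,R_2)\in\mathcal C\},\qquad R^{\rm d}=\max_{S\in\mathcal P_2}\min\Big\{g(S),\min_{F\in\mathcal F}\varphi_F(S)\Big\}. \tag{3}$$

We show that these rates are equal whenever $\mathcal F$ is a ball of positive radius, for all antenna numbers and power levels. Thus no code that tolerates every sufficiently small error in $F$ can improve on (2). We also study which other sets allow an improvement, and how large it can be.

Section II states the results, Section III proves them, Section IV gives examples, and Section V concludes.

## II. MAIN RESULTS

*Theorem 1:* Consider (1) under any of the four constraints. Suppose that, for every vector $v$,

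$$QFv=0\ \text{ for all }F\in\mathcal F\quad\Longrightarrow\quad H_2v=0. \tag{4}$$

If $\mathcal F$ is convex, or if $\mathcal F$ is connected and $Q\succ0$, then $R^{\rm c}=R^{\rm d}$. In particular, $\mathcal C=[0,C_1]\times[0,C_2]$ if and only if some maximizer $S_2^*$ satisfies (2) for every $F\in\mathcal F$.

Condition (4) says that no beam useful to user 2 avoids user 1 for all possible cross matrices. Since $Q\ne0$, every ball of positive radius satisfies it. No alignment or rank condition on the individual matrices is needed. For one known nonzero scalar gain, Theorem 1 gives the corner point in [6].

Remark 1: The assumption $Q\succ0$ cannot be dropped for connected sets. Take $H_1=(1,0)^T$, $\bar S_1=1$, $H_2=\bar S_2=I$, and

$$F=\begin{bmatrix}2&\lambda\\0&\mu\end{bmatrix},\qquad(\lambda,\mu)\in(\{0\}\times[0,2])\cup([0,1]\times\{2\}).$$

Then (4) holds, and (2) fails at $\lambda=\mu=0$. Yet independent streams on the two antennas achieve $(C_1,C_2)$. If $\lambda=0$, receiver 1 uses only its first antenna. If $\mu=2$, it begins by decoding the second stream from its second antenna.

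*Corollary 1:* Consider a scalar $k$-user Gaussian IC with unit direct gains, unit noise variances and block powers $P_j>0$. Suppose the vector $(h_{ij})_{j\ne i}$ of cross gains at receiver $i$ is known there and ranges over a compact connected set that spans $\mathbb C^{k-1}$. All users can simultaneously achieve their single-user capacities if and only if

$$\sum_{j\in T}\log(1+P_j)\le\log\Big(1+\frac{\sum_{j\in T}|h_{ij}|^2P_j}{1+P_i}\Big) \tag{5}$$

for every $i$, every set $T$ of other users, and all possible gains.

We next allow an arbitrary compact set. For a subspace $N\subseteq\mathbb C^t$, let

$$Z(N)=\{F\in\mathcal F:QFN=\{0\}\}.$$

This set is closed. We call $F$ *nullable* if there is a subspace $N$ such that $F\in Z(N)$, $Z(N)$ is open in $\mathcal F$, and $H_2N\neq\{0\}$.

*Theorem 2:* Suppose $Q\succ0$ and user 2 has a covariance constraint $\bar S_2\succ0$. Then $R^{\rm c}>R^{\rm d}$ if and only if $R^{\rm d}<C_2$ and every minimizer of $\varphi_F(\bar S_2)$ over $\mathcal F$ is nullable.

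If $\mathcal F$ is finite, openness is automatic, so $F$ is nullable exactly when $\ker F\not\subseteq\ker H_2$. An arbitrarily fine finite approximation of a ball can therefore allow a gain that the ball does not. The next theorem measures this gain.

*Theorem 3:* Let $t=2$, $r=1$, $H_1=1$, and take the covariance constraints $\bar S_1=P_1>0$ and $\bar S_2=I$. Let $\mathcal F$ consist of $L\ge2$ pairwise nonproportional row vectors, each with $\|F\|^2=\Lambda(1+P_1)$, where $\Lambda>0$. For every $H_2$,

$$R^{\rm c}\le\log(1+\Lambda)+\log(1+4\Lambda/L). \tag{6}$$

If $H_2=\sqrt\Lambda\,I$, then $R^{\rm d}=\log(1+\Lambda)$, and for every $L,\Lambda,P_1$ some such set attains (6) to within an absolute constant.

Finally, we let user 1 give up a small amount of rate.

*Theorem 4:* Under any of the four constraints, suppose $\mathcal F$ contains the Frobenius ball of radius $\epsilon>0$ about $F_0$. Let $R^{\rm d}_0$ be the full-decoding rate for the single matrix $F_0$. If $0<\delta\le1/4$ and $(C_1-\delta,R_2)\in\mathcal C$, then

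$$R_2\le R_0^{\rm d}+c\big(\sqrt\delta+\delta/\epsilon^2\big), \tag{7}$$

where $c$ depends only on $H_1$, $H_2$ and the constraints.

Remark 2: By (7), exceeding $R_0^{\rm d}$ by a fixed margin costs user 1 at least a constant times $\epsilon^2$ as $\epsilon\to0$, whatever codes are used. Example 1 shows that this order can be attained.

## III. PROOFS OF THE MAIN RESULTS

### A. Preliminaries

For the converses, fix $(C_1-\delta,R_2)\in\mathcal C$ with $0\le\delta\le1/4$. A diagonal argument gives a sequence of codes with vanishing errors and limiting rates at least these. Matrices act on sequences symbol by symbol. For a $t\times t$ matrix $W\succeq0$, put

$$J_n(W)=\tfrac1nI(x_2^n;W^{1/2}x_2^n+z^n),$$

where $z^n$ is unit white noise. By sufficiency, an observation through any matrix $G$ gives information $nJ_n(G^\dagger G)$. Combining observations with independent noises adds their matrices $G^\dagger G$.

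*Lemma 1:* Along a subsequence, the averaged second moments of user 2 converge to some $S\in\mathcal P_2$, and $J_n$ converges pointwise to a continuous function $J$. For $0\preceq V\preceq W$ and $U\succeq0$,

$$0\le J(W)\le\log|I+SW|\le\operatorname{tr}(SW), \tag{8}$$

$$0\le J(W+U)-J(W)\le J(V+U)-J(V). \tag{9}$$

Moreover, $R_2\le J(H_2^\dagger H_2)\le g(S)$.

*Proof:* For $J_n$ and its second-moment matrix $S_n$, (8) is the Gaussian maximum-entropy bound. Let $o_U,o_V,o_{W-V}$ be observations with the indicated matrices and independent noises. Then

$$n[J_n(W+U)-J_n(W)]=h(o_U\mid o_V,o_{W-V})-h(o_U\mid x_2^n).$$

Removing the conditioning on $o_{W-V}$ gives (9). Since $W\preceq W'+\|W-W'\|I$, these bounds imply

$$|J_n(W)-J_n(W')|\le\|W-W'\|\operatorname{tr}S_n.$$

Compactness of $\mathcal P_2$ and the Arzelà–Ascoli theorem give the subsequence. The last claim follows from Fano's inequality. ∎

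The objects $J$ and $S$ do not depend on $F$, because the code does not.

The next lemma extracts an exactly Gaussian part from a nearly Gaussian vector. It is a conditional form of the entropic Talagrand inequality [13]. We use two facts from Föllmer's representation of relative entropy [14, Proposition 1 and Theorem 2]:

(i) If $B$ is a Brownian motion for some filtration and $v$ is an adapted drift, the law of $B+\int v$ has divergence at most $\frac12E\int\|v\|^2$ from Wiener measure.

(ii) Every path law of finite divergence has such a representation with equality.

*Lemma 2:* Suppose the law of $(w',w'')$ has divergence $D<\infty$ from $\mathcal{CN}(0,I)\otimes\mathcal{CN}(0,\Sigma)$, where $\Sigma\succ0$. For $0<s<1$, one can realize $w''=a+b$ so that $a\sim\mathcal{CN}(0,s\Sigma)$ is independent of $w'$ and

$$I(w',a;b)\le D/(1-s).$$

*Proof:* Pass to real coordinates in which the reference law is standard Gaussian. Let $p$ be the density of $(w',w'')$ relative to that law. Give paths $(\omega',\omega'')$ on $[0,2]$ the density $p(\omega'_1,\omega''_2-\omega''_1)$ relative to Wiener measure. By (ii), this is the law of $X=B+\int v$ with $\frac12E\int\|v\|^2=D$. We take $w'=X'_1$ and $w''=X''_2-X''_1$.

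Replace $v''$ by zero on $[1,1+s]$, and by

$$v''+\frac1{1-s}\int_1^{1+s}v''$$

on $(1+s,2]$. The new drift is adapted and leaves $w'$ and $w''$ unchanged. Let $\alpha^2$ and $\beta^2$ be the integrals of the original $\|v''\|^2$ over these two intervals. The new integral over $[1,2]$ is at most

$$\Big(\beta+\alpha\sqrt{s/(1-s)}\Big)^2\le\frac{\alpha^2+\beta^2}{1-s}.$$

By (i), the new path law has divergence at most $D/(1-s)$.

Let $a$ and $b$ be the increments of the new second component over the two intervals. Then $a=B''_{1+s}-B''_1$ is Gaussian and independent of $w'$. Under Wiener measure the variables corresponding to $(w',a)$ and $b$ are independent. Mutual information is at most the divergence from any product law, so data processing completes the proof. ∎

Let $\Pi$ be the projection onto the range of $Q$, and put

$$W_F=F^\dagger(I+Q)^{-1}F.$$

By (8), $J(W_F)\le\varphi_F(S)$. The next lemma says that a better view of the interference in user 1's signal space gives almost no new information. For scalar channels this idea underlies [6]–[8].

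*Lemma 3:* There is a constant $c_0$, depending only on $Q$, such that for all $F\in\mathcal F$ and $\gamma\ge0$,

$$J(F^\dagger F)\le\varphi_F(S)+(2r+1)\sqrt\delta, \tag{10}$$

$$J(W+\gamma F^\dagger\Pi F)\le J(W)+c_0(1+\gamma)\delta\qquad\text{if }W\succeq F^\dagger F. \tag{11}$$

When $\delta=0$,

$$J(W+\gamma F^\dagger\Pi F)=J(W)\qquad\text{if }W\succeq W_F. \tag{12}$$

*Proof:* Put $w=H_1x_1^n+z_1^n$ and $n\delta_n=nC_1-I(x_1^n;w)$. Since $I(x_1^n;w)\ge I(x_1^n;y_1^n)$, Fano's inequality gives $0\le\delta_n\le\delta+o(1)$. First-order optimality of $S_1^*$ gives

$$\operatorname{tr}\big[(I+Q)^{-1}(H_1S_1H_1^\dagger-Q)\big]\le0\qquad\text{for all }S_1\in\mathcal P_1.$$

Hence the divergence of $w$ from $\mathcal{CN}(0,I+Q)^{\otimes n}$ is at most $n\log|\pi e(I+Q)|-h(w)=n\delta_n$.

Let one and two primes denote components in the kernel and range of $Q$, respectively. Write $u=Fx_2^n$. Apply Lemma 2 to $(w',w'')$, independently of $x_2^n$. Then

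$$\begin{aligned}I(x_2^n;y_1^n)&\le I(x_2^n;u'+w',u''+a,b)\\&\le I(x_2^n;u'+w',u''+a)+I(w',a;b)\\&\le nJ_n(F^\dagger\Sigma_s^{-1}F)+n\delta_n/(1-s),\end{aligned}$$

where $\Sigma_s=s(\Pi+Q)+I-\Pi$. For the last step, $w'$ is independent of $(x_2^n,a)$ and has the law of unit white noise plus an independent vector. Replacing it by unit white noise cannot reduce the information.

On the other hand,

$$\begin{aligned}I(x_2^n;y_1^n)&=I(x_1^n;y_1^n)+nJ_n(F^\dagger F)-I(x_1^n;w)\\&\ge n\big[J_n(F^\dagger F)-\delta+\delta_n-o(1)\big].\end{aligned}$$

Combining the two bounds and passing to the limit gives

$$J(F^\dagger F)\le J(F^\dagger\Sigma_s^{-1}F)+\delta/(1-s). \tag{13}$$

Since $\Sigma_s\succeq s(I+Q)$, the first term on the right is at most $\varphi_F(S)+r\log(1/s)$. Taking $s=1-\sqrt\delta$, or letting $s\uparrow1$ when $\delta=0$, proves (10).

Let $q$ be the least positive eigenvalue of $Q$. For $s=(2+q)/(2+2q)$, we have $\Sigma_s^{-1}\preceq I-\beta\Pi$ with $\beta=q/(2+q)$. By (9) and (13), adding $\beta F^\dagger\Pi F$ to any $W\succeq F^\dagger F$ raises $J$ by at most $\delta(2+2q)/q$. Repeating this $\lceil\gamma/\beta\rceil$ times proves (11).

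If $\delta=0$, letting $s\uparrow1$ in (13) gives $J(F^\dagger F)=J(W_F)$. Since $F^\dagger F-W_F\succeq\frac q{1+q}F^\dagger\Pi F$, repeated use of (9) proves (12). ∎

The following gap property turns approximate information about nearby channels into an exact conclusion.

*Lemma 4:* For $W\succeq0$, the set

$$M(W)=\{e\in\mathbb C^t:J(W+ee^\dagger)=J(W)\}$$

is a subspace. If $U\succeq0$ has range in $M(W)$, then $J(W+U)=J(W)$. There is a $\kappa>0$ such that every other $U\succeq0$ satisfies

$$\sup_{\gamma>0}J(W+\gamma U)\ge J(W)+\kappa.$$

*Proof:* By Lemma 1, $G(U)=J(W+U)-J(W)$ is continuous, monotone and subadditive. Its zero set is therefore closed under sums, positive multiples and passage to smaller positive semidefinite matrices. The first two claims follow from $(e+f)(e+f)^\dagger\preceq2ee^\dagger+2ff^\dagger$ and spectral decomposition.

If $M(W)=\mathbb C^t$, nothing remains to prove. Otherwise let $\kappa>0$ be the minimum of $G(ee^\dagger)$ over unit vectors $e\perp M(W)$. Suppose the range of $U$ contains $f\notin M(W)$. Write $f=m+\alpha e$, with $m\in M(W)$, $e\perp M(W)$ a unit vector, and $\alpha\ne0$. For large $\gamma$,

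$$ee^\dagger\preceq2|\alpha|^{-2}(ff^\dagger+mm^\dagger)\preceq\gamma(U+mm^\dagger).$$

Thus $\kappa\le G(\gamma U)+G(\gamma mm^\dagger)=G(\gamma U)$. ∎

*Lemma 5:* Let $\delta=0$, $F_0\in\mathcal F$, and $N=M(W_{F_0})^\perp$.

(a) The set $Z(N)$ contains a neighborhood of $F_0$ in $\mathcal F$.

(b) If $Q\succ0$, then $Z(N)$ is open in $\mathcal F$.

(c) If $H_2N=\{0\}$, then $R_2\le\varphi_{F_0}(S)$.

*Proof:* Write $W=W_{F_0}$. Suppose $F\in\mathcal F$ and $U\succeq0$ satisfy

$$W+U\succeq W_F,\qquad J(W+U)=J(W). \tag{14}$$

For $F'\in\mathcal F$, put $\eta=\|W_{F'}-W_F\|$, so that $W+U+\eta I\succeq W_{F'}$. For every $\gamma\ge0$,

$$\begin{aligned}J(W+\gamma F'^\dagger\Pi F')&\le J(W+U+\eta I+\gamma F'^\dagger\Pi F')\\&=J(W+U+\eta I)\\&\le J(W)+\eta\operatorname{tr}S.\end{aligned}$$

The equality is (12), and the last step uses (8), (9) and (14). If $F'$ is close enough to $F$, then $\eta\operatorname{tr}S<\kappa$. Lemma 4 then places the range of $F'^\dagger\Pi F'$ in $M(W)$, which means $F'\in Z(N)$.

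Taking $F=F_0$ and $U=0$ proves (a). If $Q\succ0$ and $F\in Z(N)$, then $FN=\{0\}$, so $W_F$ has range in $M(W)$. Hence $U=W_F$ satisfies (14), which proves (b). Under the hypothesis of (c), Lemmas 1 and 4 give

$$R_2\le J(W+H_2^\dagger H_2)=J(W)\le\varphi_{F_0}(S).\qquad∎$$

For achievability we use standard Gaussian random coding in the following form. Stream $j$ carries a message $m_j$ of rate $\rho_j>0$ and has independent codewords with i.i.d. $\mathcal{CN}(0,K_j)$ symbols. Its codeword is indexed by $m_j$ or, under superposition, by $(m_0,m_j)$.

A receiver sees stream $j$ through a matrix $G_j$ and decodes some of the streams. Each remaining stream either has $G_jK_j=0$, or is independent of the decoded streams and is included in the noise covariance $\Sigma$. An *error pattern* is a nonempty set of decoded streams that can be exactly those whose indices differ between two message tuples.

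*Lemma 6:* Suppose each receiver's channel ranges over finitely many compact sets, with a fixed set of decoded streams on each. Suppose each transmitter's total covariance lies in its constraint set. The rates are achievable if, for all channels and error patterns $T$,

$$\sum_{j\in T}\rho_j<\log\Big|I+\Sigma^{-1}\sum_{j\in T}G_jK_jG_j^\dagger\Big|. \tag{15}$$

*Proof:* By compactness, (15) holds with a uniform margin. We may therefore shrink all covariances slightly. By Chebyshev's inequality and the exponential codebook sizes, the input constraints then hold with probability tending to one.

For $0<\lambda\le1$, Gallager's bound [15] on the ensemble probability of pattern $T$ is

$$\exp\Big\{-n\lambda\Big[\log\Big|I+\frac{\Sigma^{-1}}{1+\lambda}\sum_{j\in T}G_jK_jG_j^\dagger\Big|-\sum_{j\in T}\rho_j\Big]\Big\}.$$

For small $\lambda$ the exponent is uniformly positive. A $1/n$-net of each channel set has polynomial size, so one admissible code has vanishing error on all the nets. Moving to a nearest net point changes the joint law of messages and output by $O(1/n)$ in divergence, because the expected input energy is $O(n)$. By Pinsker's inequality, the decoder for that net point has vanishing error on the actual channel. ∎

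When receiver 1 decodes all streams that reach it and user 1 uses $S_1^*$, (15) follows from $R_1<C_1$ and

$$\sum_{j\in T}\rho_j<\varphi_F\Big(\sum_{j\in T}K_j\Big) \tag{16}$$

for the patterns $T$ of user 2. Here we use $\varphi_F(K)\le\log|I+FKF^\dagger|$. A single stream for user 2 gives $R^{\rm c}\ge R^{\rm d}$ for every $\mathcal F$.

### B. Proof of Theorem 1 and Corollary 1

Take $\delta=0$ and $R_2=R^{\rm c}$. Fix $F_0\in\mathcal F$, and let $N$ be as in Lemma 5.

Suppose $\mathcal F$ is convex and $F\in\mathcal F$. By Lemma 5(a), $Z(N)$ contains $F_0$ and $F_0+\lambda(F-F_0)$ for some $\lambda>0$. By linearity it contains $F$. Suppose instead that $\mathcal F$ is connected and $Q\succ0$. Then $Z(N)$ is nonempty, closed and open. In both cases $Z(N)=\mathcal F$.

Condition (4) now gives $H_2N=\{0\}$, so $R_2\le\varphi_{F_0}(S)$ by Lemma 5(c). The same $S$ serves for every $F_0$, and $R_2\le g(S)$. Therefore $R^{\rm c}\le R^{\rm d}$. Finally, $R^{\rm d}=C_2$ holds exactly when one maximizer of $g$ satisfies (2) throughout $\mathcal F$. This proves Theorem 1.

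For Corollary 1, sufficiency follows from Lemma 6 with every receiver decoding all users. For necessity, fix $i$ and a nonempty $T$. Reveal the messages outside $T\cup\{i\}$ to receiver $i$, and reveal all interfering messages to the receivers in $T$. Subtract the mean of each codebook and regard $T$ as a single user.

Its inputs are independent, so they satisfy the covariance constraint $\operatorname{diag}(P_j)_{j\in T}$. We obtain a ZIC with $H_2=I$ and $Q=P_i>0$. Its set of cross vectors is compact, connected and spanning, so (4) holds. Theorem 1 gives (5). ∎

### C. Proof of Theorem 2

Here $C_2=g(\bar S_2)$ and $R^{\rm d}=\min\{C_2,\min_F\varphi_F(\bar S_2)\}$. If $R^{\rm d}=C_2$, no gain is possible.

Suppose a minimizer $F_0$ is not nullable. Apply Lemma 5 with $R_2=R^{\rm c}$. Parts (a) and (b) force $H_2N=\{0\}$, and part (c) gives $R^{\rm c}\le\varphi_{F_0}(\bar S_2)$. Hence $R^{\rm c}=R^{\rm d}$.

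Conversely, suppose $0<R^{\rm d}<C_2$ and all minimizers are nullable. By compactness they are covered by open and closed sets $Z(N_1),\dots,Z(N_m)$ with $H_2N_j\ne\{0\}$. Let $\Pi_j$ project onto $N_j$, and choose $p>0$ with $pmI\preceq\bar S_2$. For small $\eta>0$, use

$$K_j=p\Pi_j,\qquad\rho_j=\eta\qquad(1\le j\le m),$$

$$K_0=\bar S_2-\sum_{j=1}^mK_j,\qquad\rho_0=R^{\rm d}-(m-\tfrac12)\eta.$$

Stream $j\ge1$ is indexed by $(m_0,m_j)$. The total rate is $R^{\rm d}+\eta/2$.

If $F\in Z(N_j)$, stream $j$ does not reach receiver 1, since $Q\succ0$. Receiver 1 decodes all other streams. The sets $Z(N_j)$ divide $\mathcal F$ into finitely many compact pieces on which this choice is constant. We check (16) for both kinds of error pattern.

If $m_0$ is correct, the rate of the pattern is at most $m\eta$. For each $j\ge1$, the function $\varphi_F(K_j)$ is bounded away from zero on the compact set $\mathcal F\setminus Z(N_j)$. Thus (16) holds for small $\eta$.

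If $m_0$ is wrong, all decoded streams of user 2 change, and the right side of (16) is $\varphi_F(\bar S_2)$. When $F$ lies in some $Z(N_j)$, at least one stream is absent, so the left side is at most $R^{\rm d}-\eta/2$. The remaining matrices form a compact set containing no minimizer. On that set, $\varphi_F(\bar S_2)>R^{\rm d}+\eta/2$ for small $\eta$.

Receiver 2 decodes every stream. It suffices that

$$m\eta<\min_{j\ge1}g(K_j),\qquad R^{\rm d}+\eta/2<C_2,$$

and both hold for small $\eta$. Lemma 6 gives $R^{\rm c}>R^{\rm d}$.

If $0=R^{\rm d}<C_2$, send only one stream with covariance $p\Pi_1$ and rate $\eta$. The checks for patterns with correct $m_0$ show that small positive $\eta$ is achievable. ∎

### D. Proof of Theorem 3

Write $W_F=\Lambda uu^\dagger$ with $\|u\|=1$. Give lines in $\mathbb C^2$ the metric $\arccos|u^\dagger u'|$. A ball of radius $\theta\le\pi/2$ has uniform measure $\sin^2\theta$. If $\psi$ is the least distance between the $L$ lines, packing gives $L\sin^2(\psi/2)\le1$. Therefore two of the unit vectors satisfy

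$$u'=\alpha u+\beta e,\qquad e\perp u,\quad\|e\|=1,\quad0<|\beta|^2=\sin^2\psi\le4/L.$$

For $\tau>0$, the matrix

$$W=\Lambda(1+1/\tau)uu^\dagger+\Lambda(1+\tau)|\beta|^2ee^\dagger$$

dominates both $\Lambda uu^\dagger$ and $\Lambda u'u'^\dagger$. Take $\delta=0$. By (12), $M(W)$ contains $u$ and $u'$, so it equals $\mathbb C^2$. Consequently,

$$\begin{aligned}R^{\rm c}&\le J(W+H_2^\dagger H_2)=J(W)\\&\le J\big(\Lambda(1+1/\tau)uu^\dagger\big)+J\big(\Lambda(1+\tau)|\beta|^2ee^\dagger\big)\\&\le\log(1+\Lambda)+\log\big(1+4(1+\tau)\Lambda/L\big).\end{aligned}$$

In the last step, (12) reduces the first term to $J(\Lambda uu^\dagger)$, and (8) bounds both terms. Letting $\tau\downarrow0$ proves (6).

For the lower bound, receiver 1 decodes an integer combination of lattice words, as in [5] and [16]. We use two known results.

- There is an absolute $c_1\in(0,1]$ such that, for $B\ge1$, the vectors of $\mathbb Z[i]^2$ of norm at most $B$ span at least $c_1B^4$ distinct complex lines. This follows from the count of projective points of bounded height over $\mathbb Q(i)$ [17].
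- For $\nu>2\pi e\sigma^2$, there are lattices $\Gamma_n\subset\mathbb R^n$ of covolume $\nu^{n/2}$ whose nearest-point decoding error vanishes in white Gaussian noise of variance at most $\sigma^2$ [18].

Put $B=(L/c_1)^{1/4}$. Choose $L$ nonproportional Gaussian-integer row vectors $a$ of norm at most $B$, and let $\mathcal F$ consist of the vectors $\sqrt{\Lambda(1+P_1)}\,a/\|a\|$. Put $\sigma^2=B^2/(2\Lambda)$.

By averaging over translations, some translate of $\Gamma_n$ has at least $(2\pi e/(4\nu))^{n/2}e^{o(n)}$ points in the ball of radius $\sqrt n/2$. Send four independent words from this codebook on the real and imaginary parts of the two antennas. The total energy is at most $n$, so the covariance constraint holds. As $\nu\downarrow2\pi e\sigma^2$, the rate guaranteed by this count approaches

$$2\log\frac{\Lambda}{2B^2}=\log\frac{c_1\Lambda^2}{4L}.$$

We use the construction only if this number is positive.

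User 1 uses a Gaussian random code of rate below $C_1$. After scaling, receiver 1 sees $ax_2^n$ in noise that, over this ensemble, is white Gaussian with variance at most $\sigma^2$ per real dimension. The real and imaginary parts of $ax_2^n$ lie in known translates of $\Gamma_n$. Receiver 1 decodes and subtracts them, and then decodes its own message. Receiver 2 decodes all four words, because its scaled noise variance is $1/(2\Lambda)\le\sigma^2$. A union bound covers the $L$ channels.

Together with full decoding, this gives

$$e^{R^{\rm c}}\ge\frac{c_1}4\max\{1+\Lambda,\Lambda^2/L\}\ge\frac{c_1}{28}(1+\Lambda)(1+4\Lambda/L).\qquad∎$$

### E. Proof of Theorem 4

Let $u$ be a unit vector in the range of $Q$, let $e_1,\dots,e_t$ be the standard basis, and let $0<\eta\le\epsilon$. Define

$$F_j=F_0+\eta ue_j^\dagger\in\mathcal F\quad(1\le j\le t),\qquad f_j=F_j^\dagger u\quad(0\le j\le t).$$

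Then $f_jf_j^\dagger\preceq F_j^\dagger\Pi F_j$ for all $j$. For $j\ge1$,

$$f_j=f_0+\eta e_j,\qquad F_j^\dagger F_j=F_0^\dagger F_0-f_0f_0^\dagger+f_jf_j^\dagger.$$

Hence $W=F_0^\dagger F_0+f_0f_0^\dagger+2\eta^2I$ dominates every $F_j^\dagger F_j$. By (8)–(11),

$$J(W)\le\varphi_{F_0}(S)+(2r+1)\sqrt\delta+2c_0\delta+2\eta^2\operatorname{tr}S.$$

Put $\gamma=2\|H_2\|^2/\eta^2$. Since $\eta^2I=\sum_{j=1}^t(f_j-f_0)(f_j-f_0)^\dagger$,

$$H_2^\dagger H_2\preceq\gamma\sum_{j=1}^t(f_jf_j^\dagger+f_0f_0^\dagger).$$

Applying (11) to these $2t$ terms gives

$$R_2\le J(W+H_2^\dagger H_2)\le J(W)+2tc_0(1+\gamma)\delta.$$

Choose $\eta^2=\min\{\epsilon^2,\sqrt\delta\}$. Then $R_2\le\varphi_{F_0}(S)+c(\sqrt\delta+\delta/\epsilon^2)$. Combining this with $R_2\le g(S)$ proves (7). ∎

## IV. NUMERICAL EXAMPLES

*Example 1:* Let $H_1=\bar S_1=1$, $H_2=I$, $\bar S_2=100I$ and $F_0=(\sqrt a,\ 0)$. If $F_0$ is known exactly, the second antenna causes no interference. The capacity region is then a rectangle whenever $a\ge2$ [2].

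If $\mathcal F$ is the ball of radius $\epsilon$ about $F_0$, Theorem 1 shows that the region is a rectangle if and only if

$$\sqrt a\ge\sqrt{204}+\epsilon.$$

Every positive radius therefore raises the threshold by more than 20 dB.

Now take $a=8$ and $\epsilon\le0.2$, so that $R_0^{\rm d}\approx5.994$ and $C_2\approx9.230$. Let user 2 send independent streams at total rate $C_2$. Receiver 1 can remove the first stream because $(\sqrt8-\epsilon)^2>2+100\epsilon^2$. Treating the second as noise, it achieves

$$R_1=\log\Big(1+\frac1{1+100\epsilon^2}\Big)\ge C_1-50\epsilon^2.$$

By Theorem 4, the least loss for user 1 that permits $R_2=C_2$ is $\Theta(\epsilon^2)$.

*Example 2:* Consider a symmetric $k$-user IC with power $P$ and cross gains $\sqrt a$. Lattice codes achieve all single-user capacities when $a\ge(1+P)^2/P$ [5]. Let the phases of the cross gains instead vary independently over closed intervals of any positive length. By Corollary 1, the exact condition becomes

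$$a\ge\frac{(1+P)\big((1+P)^{k-1}-1\big)}{(k-1)P}.$$

For $k=5$ and $P=10$, the two values are $12.1$ and $4026$.

*Example 3:* In the setting of Theorem 3, take $\Lambda=1000$ and $H_2=\sqrt\Lambda\,I$. Every finite set allows a strictly positive gain over full decoding, by Theorem 2. With $10^5$ distinct directions, (6) limits that gain to less than $0.04$ nats.

In contrast, the countable set

$$\Big\{\sqrt{\Lambda(1+P_1)}\,(\cos\theta,\ \sin\theta):\ \theta\in\{0,1,\tfrac12,\tfrac13,\dots\}\Big\}$$

allows no gain. Its member with $\theta=0$ is a minimizer and is not nullable.

## V. CONCLUSION

When the transmitters know the cross matrix only to within a ball, the very strong interference condition of [1] cannot be weakened, and full decoding is optimal at the corner where user 1 is at capacity. Under the assumptions of Theorem 2, an improvement is possible exactly when user 2 is below its own capacity and every worst-case matrix is nullable. These results concern that corner and its neighborhood. They do not determine the rest of a nonrectangular capacity region.

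## REFERENCES

[1] X. Shang, B. Chen, G. Kramer and H. V. Poor, "MIMO Z-interference channels: Capacity under strong and noisy interference," arXiv:0911.4530, 2009.

[2] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, 1975.

[3] X. Shang, B. Chen, G. Kramer and H. V. Poor, "Capacity regions and sum-rate capacities of vector Gaussian interference channels," arXiv:0907.0472.

[4] X. Shang and H. V. Poor, "Capacity region of vector Gaussian interference channels with generally strong interference," arXiv:1108.1136.

[5] S. Sridharan, A. Jafarian, S. Vishwanath and S. A. Jafar, "Capacity of symmetric K-user Gaussian very strong interference channels," arXiv:0808.2314.

[6] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[7] R. Bustin, H. V. Poor and S. Shamai, "The effect of maximal rate codes on the interfering message rate," *Proc. IEEE ISIT*, 2014.

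[8] A. Gohari, C. Nair and D. Ng, "An information inequality motivated by the Gaussian Z-interference channel," *Proc. IEEE ISIT*, 2021.

[9] A. Raja, V. M. Prabhakaran and P. Viswanath, "The two user Gaussian compound interference channel," arXiv:0801.3112.

[10] T. Gou, S. A. Jafar and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[11] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

[12] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty," arXiv:1403.1541.

[13] G. Conforti and L. Ripani, "Around the entropic Talagrand inequality," *Bernoulli*, 2020.

[14] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[15] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, 1985.

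[16] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[17] S. H. Schanuel, "Heights in number fields," *Bull. Soc. Math. France*, 1979.

[18] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, 1994.
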